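\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\Err}{\mathcal{E}}
\renewcommand{\d}{\mathrm{d}}

\begin{document}

\title{Steps versus Lipschitz Constants for\\ Stochastic Transition Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Few-step stochastic samplers replace the reverse diffusion by a short chain of conditional generators that should reproduce its transitions. We study how regular these generators can be. Consider data in the ball of radius $\sqrt d$ in $\R^d$, a fixed target signal-to-noise ratio, at most $K$ steps, and generators whose noise-normalized Lipschitz constant in the state and the latent variable is $L\ge1$. The error is the squared Hellinger distance between the true and generated joint laws on the sampling grid, which may depend on the data distribution. If the generator supplies any fixed positive fraction of the variance of the Gaussian bridge, the optimal worst-case error is of order $\min\{1,d/(KL)\}$ for $K\le c\,d/\log(dL)$. If the generator predicts a clean sample and the exact bridge is applied afterwards, as in Stochastic Transition-Map Distillation and Denoising Diffusion GANs, the order is $\min\{1,d/L\}$ for $K\le c\,d^{1/4}/\log(dL)$. In this range, the standard design gains at most a constant factor over a single step in the worst case. The upper bounds assume no smoothness of the data and construct the generators by optimal transport. They are existence results and do not address training.
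\end{abstract}

\section{Introduction and Motivation}

A diffusion model \cite{ho,song} generates data through many small Gaussian steps. Over a long step, the reverse transition is no longer close to a Gaussian and can have exponentially many modes. Several methods therefore represent each transition by a conditional generator, which maps the current state and a Gaussian latent variable to a sample \cite{xiao,debortoli,meta,diamond,stmd}. Guidance, search and sequential Monte Carlo act on the intermediate states of such a sampler, so its transitions matter as well as its final law.

Stochastic Transition-Map Distillation (STMD), due to Rapakoulias, Garud, Zhu and Tsiotras \cite{stmd}, is a representative example. At each step, a conditional Mean Flow \cite{geng} draws a clean sample, and the exact Gaussian bridge then produces the next state. The end-to-end Wasserstein bound of \cite{stmd} covers a single step. It assumes a model that has small loss and is either Lipschitz in the state or has bounded outputs. This leaves open a question underlying the whole approach. When do accurate and regular transition maps exist, and how much regularity is gained by taking more steps?

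In this work, we answer this question up to constant factors for worst-case bounded data, at a fixed target signal-to-noise ratio and in the ranges of $K$ given below. The answer depends on whether the bridge noise is added entirely outside the generator. For a small fixed error and $K=\lfloor d^{1/5}\rfloor$, the design of STMD needs a Lipschitz constant of order $d$, just as a one-step sampler does. If one percent of the bridge variance is moved into the generator, a constant of order $d^{4/5}$ is necessary and sufficient.

Our contributions are listed below. In each, the error is the squared Hellinger distance between joint laws on the grid, and $L\ge1$ is normalized as in Definition~\ref{def:sampler}.
\begin{itemize}
\item For every distribution in the ball of radius $\sqrt d$, we construct a grid with at most $K$ steps and generators that are $L$-Lipschitz jointly in the state and the latent variable, with error $O(d/(KL))$. The generators supply a fixed positive fraction of the bridge variance. The constant depends on this fraction and on the target signal-to-noise ratio (Theorem~\ref{thm:upper} and Corollary~\ref{cor:main}).
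\item We exhibit one distribution on $\{-1,1\}^d$ for which every grid and all $L$-Lipschitz generators have error $\Omega(\min\{1,d/(KL)\})$, whenever $K\le c\,d/\log(dL)$ (Theorem~\ref{thm:lower}).
\item For samplers that use the exact bridge, we prove the stronger worst-case lower bound $\Omega(\min\{1,d/L\})$, whenever $K\le c\,d^{1/4}/\log(dL)$ (Theorem~\ref{thm:bridge}). A single step attains this order.
\end{itemize}

\section{Preliminaries}

\subsection{Reverse Transitions in Signal-to-Noise Time}

Throughout, the data $X\sim\mu$ satisfy $\|X\|\le\sqrt d$. This includes every distribution on $[-1,1]^d$. We write $\varphi$ for the standard Gaussian density. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $C_\rho$ may also depend on a parameter $\rho$.

Let $x_t=\alpha_tX+\sigma_t\epsilon$ be the variance-preserving diffusion, and use $\gamma=\alpha_t^2/\sigma_t^2$ as time. The process $\sqrt{\gamma(1+\gamma)}\,x_t$ has the law of
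\begin{equation}
Y_\gamma=\gamma X+B_\gamma ,
\end{equation}
where $B$ is a Brownian motion independent of $X$; see \cite{montanari}. Generation runs forward in $\gamma$, starting from $Y_0=0$. The posterior of $X$ given the path up to time $\gamma$ is proportional to $\exp(\langle x,Y_\gamma\rangle-\gamma\|x\|^2/2)\,\mu(\d x)$, so $Y$ is Markov. The Gaussian bridge becomes
\begin{equation}\label{eq:bridge}
Y_{\gamma+h}=Y_\gamma+\sqrt h\,R_h,\qquad R_h=\sqrt h\,X+Z,
\end{equation}
where $Z\sim\N(0,I_d)$ is independent of $X$ and of the past.

We write $m_\gamma(y)=\E[X\mid Y_\gamma=y]$ and $\mmse(\gamma)=\E\|X-m_\gamma(Y_\gamma)\|^2$. The function $\mmse$ is nonincreasing, and the estimator $Y_\gamma/(1+\gamma)$ shows that $\mmse(\gamma)\le d/(1+\gamma)$.

\subsection{Hellinger Distance and Brenier Maps}\label{sec:tools}

The squared Hellinger distance is $H^2(P,Q)=1-\int\sqrt{\d P\,\d Q}\in[0,1]$. The function $H$ is a metric, it does not increase under Markov kernels, and $H^2\le\frac12\KL$ and $H^2\le\mathrm{TV}\le\sqrt2H$. For every event $E$, we have $|\sqrt{P(E)}-\sqrt{Q(E)}|\le\sqrt2H$, and hence
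\begin{equation}\label{eq:event}
P(E)\le2Q(E)+4H^2(P,Q).
\end{equation}

We use the following form of the theorems of Brenier and Caffarelli \cite{brenier,caffarelli,cordero}. Suppose two probability measures on $\R^n$ have smooth positive densities and finite second moments. Then their optimal coupling for the quadratic cost is given by a smooth diffeomorphism of $\R^n$ with symmetric positive definite Jacobian, called the Brenier map.

\section{Lipschitz Transition Maps}

\subsection{The Class of Samplers}

Fix a target signal-to-noise ratio $\Gamma\ge1$.

\begin{definition}\label{def:sampler}
Let $K\ge1$ be an integer, $L\ge1$ and $\rho\in[0,1]$. A \emph{$(K,L,\rho)$-sampler} consists of a deterministic grid $0=\gamma_0<\dots<\gamma_N$, with $N\le K$ and $\gamma_N\ge\Gamma$, and a chain
\begin{equation}\label{eq:sampler}
\hat Y_0=0,\qquad \hat Y_{k+1}=\hat Y_k+\sqrt{h_k}\,\big(G_k(\hat Y_k,z_k)+\sqrt\rho\,\xi_k\big),\qquad h_k=\gamma_{k+1}-\gamma_k .
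\end{equation}
The vectors $z_k,\xi_k$ are independent standard Gaussians, $z_k$ may have any finite dimension, and
\begin{equation}\label{eq:lip}
\|G_k(y,z)-G_k(\tilde y,\tilde z)\|\le L\left(\frac{\|y-\tilde y\|}{\sqrt{h_k}}+\|z-\tilde z\|\right).
\end{equation}
We denote by $\Err_\rho(\mu;K,L)$ the infimum, over these samplers, of
\[
H^2\big(\Law(Y_{\gamma_1},\dots,Y_{\gamma_N}),\ \Law(\hat Y_1,\dots,\hat Y_N)\big).
\]
\end{definition}

Condition \eqref{eq:lip} says that the learned increment $\sqrt{h_k}G_k$ is $L$-Lipschitz in the state and in the Brownian increment $\sqrt{h_k}z_k$. At $\gamma_0=0$ the initial noise is independent of the data, and we count it as part of $z_0$.

The parameter $\rho$ is the fraction of the bridge variance that is added outside the generator. For $\rho=1$, the update \eqref{eq:sampler} is the exact bridge \eqref{eq:bridge} applied to the clean prediction $G_k/\sqrt{h_k}$. This is the $x_0$-parametrization of \cite{xiao,stmd}, with all inner Mean Flow steps included in $G_k$. For $\rho=0$, the generator models the whole transition.

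For $\rho<1$, a natural target for $G_k/\sqrt{h_k}$ is the conditional law of $X+\sqrt{(1-\rho)/h_k}\,Z$. Up to scaling, this is the law obtained by stopping the conditional flow of STMD early. The case $\rho=0$ corresponds to the early-stopping sampler of \cite{diamond}.

As a baseline, we record what a single step achieves.

\begin{proposition}\label{prop:one}
For every $\mu$ in the ball of radius $\sqrt d$, every $\rho\in[0,1]$ and every $L\ge1$,
\[
\Err_\rho(\mu;1,L)\le\sqrt{1+\Gamma}\,\frac dL .
\]
\end{proposition}

\subsection{Constructing a Transition Map}\label{sec:construction}

Choosing a generator separately for each state gives no control on its dependence on the state. We instead solve one transport problem on the joint space. Fix $\gamma,h>0$, $L\ge1$ and an approximate denoiser $\hat m:\R^d\to\R^d$. Put $s=1/L$ and $A=L/(4h)$, and let
\[
P_\gamma=\Law(Y_\gamma)\otimes\N(0,I_d),\qquad \Pi_\gamma=\Law(Y_\gamma,R_h).
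\]
\begin{enumerate}
\item Couple $(y,w)\sim P_\gamma$ and $(y',r)\sim\Pi_\gamma$ optimally in
\begin{equation}\label{eq:W}
W_h(\gamma)=\min\ \E\left[\tfrac A2\|y-y'\|^2+\tfrac12\|w-r\|^2\right].
\end{equation}
\item Use the midpoint $a=(y+y')/2$ as the state, and write $w=S(a,r)$ on the support of the coupling.
\item Define $G(a,z)$ as the solution $r$ of
\begin{equation}\label{eq:G}
z=(1-s)\,S(a,r)+s\,\big(r-\sqrt h\,\hat m(a)\big).
\end{equation}
\end{enumerate}

\begin{proposition}\label{prop:step}
The function $W_h$ is locally Lipschitz and nondecreasing on $(0,\infty)$, and
\begin{equation}\label{eq:range}
\frac h2\E\|X\|^2-\frac{hd}{2\gamma}\left(1+\frac{4h}{L\gamma}\right)\le W_h(\gamma)\le\frac h2\E\|X\|^2 .
\end{equation}
Suppose that $W_h$ is differentiable at $\gamma$ and that $\hat m$ is $L/(2h)$-Lipschitz. Then $G$ is well defined and satisfies \eqref{eq:lip} with step $h$. Moreover, for an independent $z\sim\N(0,I_d)$,
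\begin{equation}\label{eq:step}
H^2\big(\Pi_\gamma,\Law(Y_\gamma,G(Y_\gamma,z))\big)\le\frac hL\left(16\,W_h'(\gamma)+\frac12\E\big\|m_{\gamma+h}(Y_{\gamma+h})-\hat m(Y_\gamma)\big\|^2\right).
\end{equation}
\end{proposition}

The second term in \eqref{eq:step} is the usual error bound for a Gaussian step, divided by $L$. The first term pays for regularity in the state. We have no useful bound on it at a prescribed time. However, it is the derivative of a bounded function, so it telescopes on average over a randomly shifted grid.

\subsection{Approximation Theory}

We now state our main approximation theorem. Let $\Lambda=1+\lceil\log_2(1+\Gamma)\rceil$.

\begin{theorem}\label{thm:upper}
Let $0\le\rho<1$, $L\ge1$ and $K\ge\Lambda$. For every $\mu$ in the ball of radius $\sqrt d$,
\begin{equation}
\Err_\rho(\mu;K,L)\le C_\rho\,\frac{\Lambda^2d}{KL}.
\end{equation}
Latent variables of dimension $d$ suffice.
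\end{theorem}

Theorem~\ref{thm:upper} requires no density, log-concavity or smoothness. The next result shows that its dependence on $d$, $K$ and $L$ is optimal when $K$ is at most of order $d/\log(dL)$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,c_0,d_0>0$ with the following property. For each $d\ge d_0$ there is a distribution $\mu$ on $\{-1,1\}^d$ such that, for all $\Gamma\ge1$, $\rho\in[0,1]$, $L\ge1$ and $K\le c_0d/\log(dL)$,
\begin{equation}
\Err_\rho(\mu;K,L)\ge c\,\min\left\{1,\frac d{KL}\right\}.
\end{equation}
\end{theorem}

In this example, a codeword is revealed at a time that is spread over an interval of constant length. Any grid therefore has, with constant probability, a step that selects among $e^{\Omega(d/K)}$ modes at mutual distance $\Omega(\sqrt{d/K})$. A Lipschitz generator must place mass between these modes.

With the exact bridge, a loss of the same size can be forced at every step of length $\Omega(1/K)$ in an initial time interval.

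\begin{theorem}\label{thm:bridge}
There are absolute constants $c,c_0,d_0>0$ with the following property. For each $d\ge d_0$ there is a distribution $\mu$ on $\{-1,1\}^d$ such that, for all $\Gamma\ge1$, $L\ge1$ and $K\le c_0d^{1/4}/\log(dL)$,
\begin{equation}
\Err_1(\mu;K,L)\ge c\,\min\left\{1,\frac dL\right\}.
\end{equation}
\end{theorem}

Here the data lie in the zero set of a nonnegative quartic polynomial. One increment carries too little signal to identify the clean sample, but enough to estimate this polynomial at it. When $\rho=1$, the generator must consequently produce approximate zeros at each step, and these form widely separated clusters. When $\rho<1$, the generator has no clean sample to which this argument applies.

Both lower bounds use \eqref{eq:lip} only in the latent variable. They remain valid for generators with arbitrary measurable dependence on the state. Combining the results gives the worst-case error of both designs.

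\begin{corollary}\label{cor:main}
Let $d\ge d_0$ and $L\ge1$. Up to factors depending only on $\Gamma$ and $\rho$,
\[
\sup_\mu\Err_\rho(\mu;K,L)\asymp
\begin{cases}
\min\{1,d/(KL)\}, & \text{if } \rho<1 \text{ and } K\le c_0d/\log(dL),\\[2pt]
\min\{1,d/L\}, & \text{if } \rho=1 \text{ and } K\le c_0d^{1/4}/\log(dL),
\end{cases}
\]
where the supremum is over distributions in the ball of radius $\sqrt d$.
\end{corollary}

\section{Related Literature}

\paragraph{Few-step stochastic samplers.}
Conditional generators for reverse transitions have been trained adversarially \cite{xiao}, with scoring rules \cite{debortoli}, and with flow-map objectives \cite{meta,diamond,stmd}. Holderrieth et al.\ \cite{diamond} show that stopping the inner flow early gives exact transitions. They also find empirically that it accumulates less error than denoising fully and adding fresh noise. Our comparison is with the exact bridge, and concerns the best generator of a given regularity under any training objective.

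\paragraph{Lipschitz generators and multimodal data.}
The use of Gaussian isoperimetry to force mass between modes goes back to \cite{tanielian,salmona}. Wang \cite{wang} obtains sharp laws for deterministic generators, including the factor $\sqrt{\log M}$ for $M$ modes that also appears in our proofs. Applied to the output of a $K$-step sampler, such bounds involve the product of the Lipschitz constants and weaken exponentially in $K$. Gao et al.\ \cite{gao} compare stability certificates for teacher and student on Gaussian mixtures, without an approximation lower bound. We know of no earlier matching bounds in $K$ and $L$ for stochastic transitions, nor of a separation between the two designs in Corollary~\ref{cor:main}.

\paragraph{Conditional optimal transport.}
The cost in \eqref{eq:W} was introduced by Carlier, Galichon and Santambrogio \cite{carlier}, who proved convergence to a triangular map as the anisotropy grows. Baptista et al.\ \cite{baptista} use it for conditional simulation and obtain rates for Gaussian measures. Our construction also uses Minty's parametrization of monotone graphs \cite{minty} and the concavity behind McCann's displacement convexity \cite{mccann}. The time derivative of a transport cost along diffusions is studied by Bolley, Gentil and Guillin \cite{bolley}. The new ingredient is inequality \eqref{eq:key} below, in which this derivative bounds the error of a jointly Lipschitz conditional sampler.

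\paragraph{Discretization bounds and hard distributions.}
Gaussian steps with the exact score have path-space KL error of order $d/K$ up to logarithms \cite{benton}, and their one-step error is characterized in \cite{chen}. Our treatment of the second term in \eqref{eq:step} follows the telescoping argument of \cite{benton}. Random codebooks are used for score-query lower bounds in \cite{xun,settling}, and \cite{settling} mixes codebooks of geometrically increasing size, as we do in Theorem~\ref{thm:lower}. Those works restrict access to the distribution, whereas our samplers know it exactly. The clustering of approximate codewords in Theorem~\ref{thm:bridge} is a known consequence of expansion, used for quantum circuit lower bounds in \cite{nlts}.

\section{Conclusions and Limitations}

For worst-case bounded data and the ranges of $K$ in Corollary~\ref{cor:main}, steps and Lipschitz constant trade off through their product when the generator supplies part of the bridge noise. With the exact bridge, additional steps change the optimal error by at most a constant factor.

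The upper bounds assert existence. We do not bound network size or sample complexity, and we do not claim that Mean Flow training finds these maps. The lower bounds concern the joint law on the grid for specific distributions. They do not rule out accurate final samples, or gains from the exact bridge on natural data. We have not determined the optimal dependence on $\Gamma$ and $1-\rho$, or the error of the exact bridge beyond the range of Theorem~\ref{thm:bridge}.

\begin{thebibliography}{99}\small
\bibitem{nlts} A.~Anshu, N.~P. Breuckmann and C.~Nirkhe. NLTS Hamiltonians from good quantum codes. \emph{STOC}, 2023.
\bibitem{baptista} R.~Baptista, A.-A. Pooladian, M.~Brennan, Y.~Marzouk and J.~Niles-Weed. Conditional simulation via entropic optimal transport: Toward non-parametric estimation of conditional Brenier maps. arXiv:2411.07154, 2024.
\bibitem{benton} J.~Benton, V.~De Bortoli, A.~Doucet and G.~Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. \emph{ICLR}, 2024.
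\bibitem{bolley} F.~Bolley, I.~Gentil and A.~Guillin. Convergence to equilibrium in Wasserstein distance for Fokker--Planck equations. \emph{J. Funct. Anal.}, 263, 2012.
\bibitem{borell} C.~Borell. The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.}, 30, 1975.
\bibitem{brenier} Y.~Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.}, 44, 1991.
\bibitem{caffarelli} L.~A. Caffarelli. The regularity of mappings with a convex potential. \emph{J. Amer. Math. Soc.}, 5, 1992.
\bibitem{carlier} G.~Carlier, A.~Galichon and F.~Santambrogio. From Knothe's transport to Brenier's map and a continuation method for optimal transport. \emph{SIAM J. Math. Anal.}, 41, 2010.
\bibitem{chen} F.~Chen, S.~Chewi, C.~Daskalakis and A.~Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.
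\bibitem{cordero} D.~Cordero-Erausquin and A.~Figalli. Regularity of monotone transport maps between unbounded domains. \emph{Discrete Contin. Dyn. Syst.}, 39, 2019.
\bibitem{debortoli} V.~De Bortoli, A.~Galashov, J.~S. Guntupalli, G.~Zhou, K.~Murphy, A.~Gretton and A.~Doucet. Distributional diffusion models with scoring rules. \emph{ICML}, 2025.
\bibitem{foster} D.~J. Foster, Y.~Han, J.~Qian and A.~Rakhlin. Online estimation via offline estimation: An information-theoretic framework. \emph{NeurIPS}, 2024.
\bibitem{gao} W.~Gao, M.~Li, L.~Shi and H.~Zhou. A quantitative approximation framework for flow distillation in diffusion models. arXiv:2606.03820, 2026.
\bibitem{geng} Z.~Geng, M.~Deng, X.~Bai, Z.~Kolter and K.~He. Mean flows for one-step generative modeling. \emph{NeurIPS}, 2025.
\bibitem{ho} J.~Ho, A.~Jain and P.~Abbeel. Denoising diffusion probabilistic models. \emph{NeurIPS}, 2020.
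\bibitem{diamond} P.~Holderrieth et al. Diamond maps: Efficient reward alignment via stochastic flow maps. arXiv:2602.05993, 2026.
\bibitem{janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{jayram} T.~S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. \emph{APPROX--RANDOM}, 2009.
\bibitem{mccann} R.~J. McCann. A convexity principle for interacting gases. \emph{Adv. Math.}, 128, 1997.
\bibitem{minty} G.~J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.}, 29, 1962.
\bibitem{montanari} A.~Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690, 2023.
\bibitem{meta} P.~Potaptchik, A.~Saravanan, A.~Mammadov, A.~Prat, M.~S. Albergo and Y.~W. Teh. Meta Flow Maps enable scalable reward alignment. arXiv:2601.14430, 2026.
\bibitem{stmd} G.~Rapakoulias, P.~Garud, L.~Zhu and P.~Tsiotras. Stochastic transition-map distillation for fast probabilistic inference. arXiv:2605.07661, 2026.
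\bibitem{richardson} T.~Richardson and R.~Urbanke. \emph{Modern Coding Theory}. Cambridge University Press, 2008.
\bibitem{salmona} A.~Salmona, V.~De Bortoli, J.~Delon and A.~Desolneux. Can push-forward generative models fit multimodal distributions? \emph{NeurIPS}, 2022.
\bibitem{settling} Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.
\bibitem{song} Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma, A.~Kumar, S.~Ermon and B.~Poole. Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021.
\bibitem{tanielian} U.~Tanielian, T.~Issenhuth, E.~Dohmatob and J.~Mary. Learning disconnected manifolds: A no GAN's land. \emph{ICML}, 2020.
\bibitem{wang} Z.~Wang. Why do few-step text latents fail when image latents work? Non-commitment at sharp categorical readouts. arXiv:2606.30705, 2026.
\bibitem{xiao} Z.~Xiao, K.~Kreis and A.~Vahdat. Tackling the generative learning trilemma with denoising diffusion GANs. \emph{ICLR}, 2022.
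\bibitem{xun} Z.~Xun and E.~Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
\end{thebibliography}

\appendix
\begin{center}
\Large\bf Steps versus Lipschitz Constants for\\ Stochastic Transition Maps\\[3pt] {\normalsize Supplementary Material}
\end{center}

The supplement has two parts.
\begin{itemize}
\item Appendix~\ref{app:main} proves the results stated in the main text.
\item Appendix~\ref{app:aux} states and proves the five auxiliary lemmas used there.
\end{itemize}

\section{Proofs of the Main Results}\label{app:main}

\subsection{Proof of Proposition~\ref{prop:one}}

\begin{proof}
We may assume $L\ge\sqrt{1+\Gamma}$, since $H^2\le1$. For $\sigma\in(0,1]$, let $T$ be the Brenier map from $\varphi$ to the law $\nu$ of $\sqrt\Gamma X+\sigma Z$. The map $z\mapsto b=z+T(z)/L$ is a diffeomorphism with Jacobian at least $I_d$. Put $G(b)=T(z)$. Differences between two points satisfy $\langle\delta b,\delta T\rangle\ge\|\delta T\|^2/L$, so $G$ is $L$-Lipschitz. For $z\sim\varphi$, data processing and a change of variables give
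\[
\KL(\nu\|G_\#\varphi)\le\KL(\Law(b)\|\varphi)\le\tfrac12\E\big[\|b\|^2-\|z\|^2\big]\le\frac{\sqrt{1+\Gamma}\,d}L+\frac{(1+\Gamma)d}{2L^2}\le\frac{3\sqrt{1+\Gamma}\,d}{2L}.
\]
Use the grid $\{0,\Gamma\}$ and $H^2\le\frac12\KL$. If $\rho<1$, take $\sigma^2=1-\rho$. If $\rho=1$, let $\sigma\to0$; the law $\nu*\varphi$ then converges to $\Law(R_\Gamma)$ in Hellinger distance.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:step}}

\begin{proof}
We drop the subscripts of $W_h,P_\gamma,\Pi_\gamma$ and identify measures with their densities. Write $P(y,w)=e^{-V(y)}\varphi(w)$ and $\Pi(y,r)=e^{-U(y,r)}$. Both densities are smooth and positive. Differentiation gives
\begin{equation}\label{eq:semi}
\nabla V(y)=\frac y\gamma-m_\gamma(y),\qquad \nabla^2V(y)=\frac{I_d}\gamma-\Cov(X\mid Y_\gamma=y)\preceq\frac{I_d}\gamma .
\end{equation}
The same formulas hold for $\nabla_yU$ and $\nabla_y^2U$, with additional conditioning on $R_h=r$.

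\emph{Step 1: the range of $W$.} The coupling $y=y'=Y_\gamma$, $w=Z$, $r=R_h$ gives the upper bound in \eqref{eq:range}. Under any coupling, $\E\langle w,y\rangle=0$ and $\E\|r-\sqrt h\,y'/\gamma\|^2=d+hd/\gamma$. By Young's inequality,
\begin{align*}
\E\langle w,r\rangle&=\E\Big\langle w,r-\frac{\sqrt h}\gamma y'\Big\rangle+\frac{\sqrt h}\gamma\E\langle w,y'-y\rangle\\
&\le d+\frac{hd}{2\gamma}+\frac{hd}{2A\gamma^2}+\frac A2\E\|y-y'\|^2 .
\end{align*}
Since $\frac12\E\|w-r\|^2=d+\frac h2\E\|X\|^2-\E\langle w,r\rangle$, the lower bound follows.

\emph{Step 2: the derivative of $W$.} The variable $Y_\gamma$ has the law of $\gamma X+\sqrt\gamma Z'$, with $Z'$ an independent standard Gaussian. Its law therefore solves the continuity equation with velocity
\[
\E\Big[X+\frac{Z'}{2\sqrt\gamma}\,\Big|\,\gamma X+\sqrt\gamma Z'=y\Big]=\frac y\gamma-\frac12\nabla V(y).
\]
The law of $(X,R_h)$ does not depend on $\gamma$. Conditioning on $R_h$ shows that $\Pi$ moves with velocity $y/\gamma-\frac12\nabla_yU$ in its first coordinate and zero velocity in its second. Because $X$ is bounded, both fields have linear growth and are globally Lipschitz in $y$, uniformly in $r$ and locally uniformly in $\gamma>0$.

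Move an optimal coupling at time $\gamma$ along these two flows. This gives an admissible coupling at every other time. Its cost is a $C^1$ function of time that dominates $W$ and equals $W$ at $\gamma$. The derivative of this cost is bounded on compact intervals in terms of the second moments of the marginals alone. Thus $W$ is locally Lipschitz, and wherever it is differentiable,
\begin{equation}\label{eq:derivative}
\frac{W'(\gamma)}A=\frac1\gamma\E\|y-y'\|^2+\frac12\E\big\langle y-y',\nabla_yU(y',r)-\nabla V(y)\big\rangle .
\end{equation}

\emph{Step 3: midpoint coordinates.} By Section~\ref{sec:tools}, the optimal coupling is a smooth diffeomorphism $(\sqrt Ay',r)\mapsto(\sqrt Ay,w)$ with symmetric Jacobian $J\succ0$. Denote its $d\times d$ blocks by $J_{ij}$. At fixed $r$, we have $\partial y/\partial y'=J_{11}$. At fixed $w$, we have
\[
\partial y'/\partial y=M:=(J_{11}-J_{12}J_{22}^{-1}J_{21})^{-1}\succeq J_{11}^{-1}.
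\]
The map $y'\mapsto a$ at fixed $r$ has Jacobian $(I_d+J_{11})/2$, and the map $y\mapsto a$ at fixed $w$ has Jacobian $(I_d+M)/2$. Both are gradients of strongly convex functions, hence diffeomorphisms of $\R^d$. It follows that $(a,r)$ and $(a,w)$ are each global coordinates on the support of the coupling. In particular, $S$ is well defined and $(a,r)\mapsto(a,S(a,r))$ is a diffeomorphism. Differentiating at fixed $a$ gives
\begin{equation}\label{eq:S}
\nabla_rS=J_{22}-J_{21}(I_d+J_{11})^{-1}J_{12}\succeq J_{22}-J_{21}J_{11}^{-1}J_{12}\succ0,
\end{equation}
and this matrix is symmetric.

\emph{Step 4: the cost of using the midpoint.} Let $\bar P=\Law(a,w)$ and $\bar\Pi=\Law(a,r)$. By a change of variables,
\begin{align*}
\log\frac{\bar P}P(a,w)&=V(a)-V(y)-\log\det\frac{I_d+M}2,\\
\log\frac{\bar\Pi}\Pi(a,r)&=U(a,r)-U(y',r)-\log\det\frac{I_d+J_{11}}2 .
\end{align*}
By the arithmetic--geometric mean inequality, the product of the two determinants is at least $\sqrt{\det M\det J_{11}}\ge1$. By \eqref{eq:semi} and $a-y'=y-a=(y-y')/2$, the sum of the two logarithmic ratios is therefore at most
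\[
\frac12\big\langle y-y',\nabla_yU(y',r)-\nabla V(y)\big\rangle+\frac1{4\gamma}\|y-y'\|^2 .
\]
This expression is integrable, and each logarithmic ratio has integrable negative part. Taking expectations and using \eqref{eq:derivative}, we obtain
\begin{equation}\label{eq:key}
\KL(\bar P\|P)+\KL(\bar\Pi\|\Pi)\le\frac{W'(\gamma)}A .
\end{equation}
In particular, $W'\ge0$ almost everywhere, so $W$ is nondecreasing.

Let $Q(a,r)=e^{-V(a)}\varphi(S(a,r))\det\nabla_rS(a,r)$. The diffeomorphism $(a,w)\mapsto(a,r)$ sends $P$ to $Q$ and $\bar P$ to $\bar\Pi$. Hence $\KL(\bar\Pi\|Q)=\KL(\bar P\|P)$, and
\begin{equation}\label{eq:PiQ}
H^2(\Pi,Q)\le2H^2(\Pi,\bar\Pi)+2H^2(\bar\Pi,Q)\le W'(\gamma)/A .
\end{equation}

\emph{Step 5: the Lipschitz bound.} By \eqref{eq:S} and Lemma~\ref{lem:interp}, equation \eqref{eq:G} has a unique solution for each $(a,z)$. Consider two inputs, and use $\delta$ for differences between the corresponding points of the coupling. Monotonicity of the Brenier map gives
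\[
\langle\delta w,\delta r\rangle\ge-A\langle\delta y,\delta y'\rangle\ge-A\|\delta a\|^2 .
\]
Subtracting the two instances of \eqref{eq:G} and pairing with $\delta r$, we find
\[
s\|\delta r\|^2\le\Big(\|\delta z\|+\frac{sL}{2\sqrt h}\|\delta a\|\Big)\|\delta r\|+A\|\delta a\|^2 .
\]
Solving this quadratic inequality yields
\[
\|\delta r\|\le L\|\delta z\|+\Big(\frac L{2\sqrt h}+\sqrt{AL}\Big)\|\delta a\|=L\|\delta z\|+\frac L{\sqrt h}\|\delta a\| .
\]

\emph{Step 6: the error bound.} Let $\hat\Pi=\Law(Y_\gamma,G(Y_\gamma,z))$ and $Q_0(a,r)=e^{-V(a)}\varphi(r-\sqrt h\,\hat m(a))$. Lemma~\ref{lem:interp} gives $\hat\Pi\ge Q^{1-s}Q_0^s$ pointwise. By Lemma~\ref{lem:geom} and \eqref{eq:PiQ},
\[
H^2(\Pi,\hat\Pi)\le4W'(\gamma)/A+s\,\KL(\Pi\|Q_0).
\]
Finally, $\nabla_r\log(\Pi/Q_0)(a,r)=\sqrt h\,\big(m_{\gamma+h}(a+\sqrt h\,r)-\hat m(a)\big)$. The Gaussian logarithmic Sobolev inequality, applied for each $a$, gives
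\[
\KL(\Pi\|Q_0)\le\frac h2\E\|m_{\gamma+h}(Y_{\gamma+h})-\hat m(Y_\gamma)\|^2 .
\]
Substituting $s=1/L$ and $A=L/(4h)$ proves \eqref{eq:step}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Put $\theta=1-\rho$ and $n=\lfloor K/\Lambda\rfloor$, so that $n\Lambda\le K\le2n\Lambda$. It suffices to prove the bound $C_\rho\Lambda d/(nL)$. Let $\lambda=\theta nL/(4C_0)$, where $C_0$ is the constant in Lemma~\ref{lem:denoiser}. If $\lambda<d$, the bound follows from $H^2\le1$. We therefore assume $\lambda\ge d$.

\emph{The grid.} For $j=0,\dots,\Lambda-1$, let $I_j=[2^j-1,2^{j+1}-1)$ and $\ell_j=2^j/n$. Draw $\tau$ uniformly from $[0,\ell_{\Lambda-1}]$. The grid consists of $0$ and the sets $(\tau+\ell_j\mathbb Z)\cap I_j$. Almost surely it has $n\Lambda$ steps. Its last point is at least $\Gamma$, and its first step is shorter than $1/n$. Since the lattices are nested, every other step starting in $I_j$ has length $\ell_j$ or $2\ell_j$.

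\emph{The generators.} For a step of length $h_k$, set $h=h_k/\theta$. The pair $(Y_{\gamma_k},\sqrt\theta R_h+\sqrt\rho\,\xi_k)$ has the law of $(Y_{\gamma_k},R_{h_k})$. We build a generator $G$ for $R_h$ and take $G_k=\sqrt\theta\,G$. This does not increase the Hellinger error, and it preserves \eqref{eq:lip} because $h\ge h_k$.

For the first step, apply Lemma~\ref{lem:interp} with $s=1/L$, $v=0$ and the Brenier map from $\Law(R_h)$ to $\varphi$. The resulting generator has KL error at most
\[
\frac1L\KL(\Law(R_h)\|\varphi)\le\frac{hd}{2L}\le\frac d{2\theta nL}.
\]

Now consider a step starting at a positive time $\gamma\in I_j$, so that $h\in\{\ell_j/\theta,2\ell_j/\theta\}$. Lemma~\ref{lem:denoiser} provides $\hat m$ with Lipschitz constant at most $C_0\lambda/2^j\le L/(2h)$. Almost surely, $W_h$ is differentiable at $\gamma$. By Proposition~\ref{prop:step} and the martingale property of $m_\gamma(Y_\gamma)$, the error of this step is at most $(h/L)\,e_h(\gamma)$, where
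\[
e_h(\gamma)=16W_h'(\gamma)+\big[\mmse(\gamma)-\mmse(\gamma+h)\big]+\frac{C_0}{\lambda(1+\gamma)}\ge0 .
\]

\emph{Telescoping.} We claim that $\int_{I_j}e_h\le C_\rho d/n$ for both values of $h$. For the first term and $j=0$, use $0\le W_h\le hd/2$. For $j\ge1$, the left endpoint of $I_j$ is at least $2^{j-1}$, so \eqref{eq:range} gives
\[
\int_{I_j}W_h'\le\frac{hd}{2^j}\Big(1+\frac{16}\theta\Big).
\]
The integral of the second term is at most $h\,\mmse(2^j-1)\le hd/2^j$. That of the third is at most $C_0/\lambda$. Since $h/2^j\le2/(\theta n)$, the claim follows.

For a nonnegative function $e$, the expected sum of $e$ over $(\tau+\ell_j\mathbb Z)\cap I_j$ equals $\ell_j^{-1}\int_{I_j}e$. The expected sum of the errors of all steps is thus at most
\[
\frac d{2\theta nL}+\sum_{j=0}^{\Lambda-1}\ \sum_{h\in\{\ell_j/\theta,\,2\ell_j/\theta\}}\frac h{L\ell_j}\int_{I_j}e_h\le C_\rho\frac{\Lambda d}{nL}.
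\]
Fix a value of $\tau$ for which the sum is at most this bound. For two joint laws with the same first marginal, $H^2$ is the average of the conditional $H^2$. The upper bound in Lemma~\ref{lem:chain} now proves the theorem.
\end{proof}

\subsection{Notation for the Lower Bounds}

Let $\gamma_*=10^{-3}$. Given a sampler, call step $k$ \emph{long} if $\gamma_k<\gamma_*$ and $h_k\ge\gamma_*/(2K)$. For a long step, put $n_k=d\min\{h_k,\gamma_*\}$. The steps starting below $\gamma_*$ cover $[0,\gamma_*]$, and those among them that are not long have total length at most $\gamma_*/2$. Hence
\begin{equation}\label{eq:long}
\frac{\gamma_*d}{2K}\le n_k\le\gamma_*d,\qquad \sum_{k\text{ long}}n_k\ge\frac{\gamma_*d}2 .
\end{equation}
We call a quantity \emph{negligible}, and denote it by $\eta$, if it is at most $C(dL)^{-4}$. Under the hypothesis of either lower bound, $n_k\ge\gamma_*\log(dL)/(2c_0)$. We choose $c_0$ last, small enough that $K\le d$ and that each of the finitely many expressions $Ce^{-cn_k}$ below is negligible. We also take $d_0$ sufficiently large.

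Let $H^2$ be the error of the sampler. Let $H_k^2(y)$ be the squared Hellinger distance between the true and generated laws of the normalized increment at step $k$, given the state $y$. Lemma~\ref{lem:chain} gives
\begin{equation}\label{eq:reverse}
10H^2\ge\E\min\Big\{1,\sum_kH_k^2(Y_{\gamma_k})\Big\}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
\emph{Step 1: the distribution.} Let $M=\lfloor d/200\rfloor$. For each level $u=1,\dots,M$, draw $2^u$ independent uniform words from $\{-1,1\}^d$ and give each the weight $2^{-u}/M$. Denote the words by $x^j$ and their weights by $\omega_j$. Let $X=x^{j^\star}$, where $j^\star\sim\omega$. Define
\[
\ell_\gamma(x)=e^{\langle x,Y_\gamma\rangle-\gamma d/2},\qquad p_\gamma=\sum_j\omega_j\ell_\gamma(x^j),\qquad q_\gamma=2^{-d}\sum_{x\in\{-1,1\}^d}\ell_\gamma(x),
\]
and
\[
T=\sup_{\gamma\le\gamma_*}\ \frac1{q_\gamma}\sum_{j\ne j^\star}\omega_j\ell_\gamma(x^j).
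\]
Condition on $j^\star$ and on all words except $x^{j^\star}$. The path $Y$ then has density process $q_\gamma$ with respect to Wiener measure. The expression inside the supremum is thus a nonnegative martingale with mean at most one. The maximal inequality gives $\Prob(T\ge t)\le1/t$, and so $\E\sqrt T\le2$.

By Hoeffding's inequality, the probability that two words with distinct indices have inner product larger than $d/8$ in absolute value is at most $2^{2M+2}e^{-d/128}$. This tends to zero. We can therefore fix a codebook, depending only on $d$, for which
\begin{equation}\label{eq:code}
|\langle x^i,x^j\rangle|\le d/8\quad(i\ne j),\qquad \E\sqrt T\le4 .
\end{equation}
All probabilities from now on refer to this codebook. Fix any sampler.

\emph{Step 2: active words.} Let $\beta=10^{-3}$. For a long step, define
\[
\mathcal A_k=\big\{j:\ e^{-4\beta n_k}\le\Prob(j^\star=j\mid Y_{\gamma_k})\le e^{-\beta n_k}\big\},
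\]
so that $|\mathcal A_k|\le e^{4\beta n_k}$. We claim that
\begin{equation}\label{eq:active}
\Prob(j^\star\in\mathcal A_k)\ge\frac{\beta n_k}{2M}-\eta .
\end{equation}
Write $\gamma=\gamma_k$, $n=n_k$ and
\[
\iota=\log\frac{\ell_\gamma(X)}{q_\gamma}=\sum_{i=1}^d(\zeta_i-\log\cosh\zeta_i),\qquad \zeta_i=X_i(Y_\gamma)_i .
\]
The $\zeta_i$ are independent $\N(\gamma,\gamma)$ variables and are independent of $j^\star$. We have $\E e^{-\iota}=1$ and $\iota\le\sum_i\zeta_i$. Thus $\iota\in[-2,2\gamma_*d]$ with probability at least $1/2$.

On this event, the interval $[\iota+2\beta n,\iota+3\beta n]$ is contained in $(\log M,M\log2]$. The variable $-\log\omega_{j^\star}$ is independent of $\iota$ and uniform on $\{\log M+u\log2:1\le u\le M\}$. At least $\beta n$ of these values lie in the interval. With probability at least $\beta n/(2M)$, we therefore have
\[
e^{-3\beta n}\le\omega_{j^\star}e^\iota\le e^{-2\beta n}.
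\]
The posterior weight of $j^\star$ is $\omega_{j^\star}e^\iota q_\gamma/p_\gamma$. Outside an event of negligible probability, $q_\gamma/p_\gamma\le e^{\beta n}$, because $\E[q_\gamma/p_\gamma]=1$, and $T\le e^{\beta n}-1$, by \eqref{eq:code}. When all these bounds hold, $p_\gamma/q_\gamma\le T+\omega_{j^\star}e^\iota\le e^{\beta n}$, so $j^\star\in\mathcal A_k$. This proves \eqref{eq:active}.

\emph{Step 3: the error of one step.} Fix a long step and a state $y$. Let $\nu$ and $\hat\nu$ be the conditional laws of the true increment $R=\sqrt{h_k}X+Z$ and of $G_k(y,z_k)+\sqrt\rho\,\xi_k$. The measure $\hat\nu$ is a $2L$-Lipschitz image of a standard Gaussian. For $j\in\mathcal A_k$, put
\[
f_j(r)=\frac{\langle r,x^j\rangle}{d\sqrt{h_k}},\qquad D_j=\Big\{r:\ f_j(r)\ge\tfrac34,\ f_i(r)\le\tfrac14\text{ for all }i\in\mathcal A_k\setminus\{j\}\Big\}.
\]
Let $D_j^+$ be the open $\sqrt n/4$-neighborhood of $D_j$. Each $f_i$ is $n^{-1/2}$-Lipschitz. On $D_j^+$ we thus have $f_j>1/2$ and $f_i<1/2$ for all other active $i$, so the sets $D_j^+$ are disjoint.

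Let $\mathcal G_k$ be the event that $|f_j(Z)|\le1/8$ for all $j\in\mathcal A_k$. Its complement has conditional probability at most $2e^{4\beta n-n/128}$, which is negligible. On $\mathcal G_k$, \eqref{eq:code} shows that $R\in D_{j^\star}$ if $j^\star\in\mathcal A_k$, and that $R$ lies in no $D_j^+$ otherwise. The set $D_{\mathrm{gap}}=\bigcup_j(D_j^+\setminus D_j)$ therefore has $\nu(D_{\mathrm{gap}})\le\eta$.

Put $\pi_k(y)=\nu(\bigcup_jD_j)$. At most $e^{\beta n/2}$ active indices have $\hat\nu(D_j)>e^{-\beta n/2}$. Their sets $D_j$ have total $\nu$-mass at most $e^{\beta n/2}e^{-\beta n}+\eta$. The union $D$ of the remaining sets thus has $\nu(D)\ge\pi_k(y)-\eta$. Applying Lemma~\ref{lem:iso} to each remaining set, and using \eqref{eq:long}, gives
\[
\hat\nu(D_{\mathrm{gap}})\ge\kappa\,\hat\nu(D),\qquad \kappa=c\min\{1,d/(KL)\}\le1 .
\]
By \eqref{eq:event}, $\hat\nu(D_{\mathrm{gap}})\le4H_k^2(y)+\eta$ and $\hat\nu(D)\ge\pi_k(y)/2-2H_k^2(y)-\eta$. Hence
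\begin{equation}\label{eq:local}
H_k^2(y)\ge\frac\kappa{12}\pi_k(y)-\eta .
\end{equation}

\emph{Step 4: summing over the grid.} All unions and sums below run over long steps. Let $E_k$ be the event that the true increment at step $k$ lies in one of the sets $D_j$ of that step, and let $\hat\jmath_k$ be its index. On $\mathcal G_k\cap\{j^\star\in\mathcal A_k\}$, the event $E_k$ occurs and $\hat\jmath_k=j^\star$.

For $k<l$, the event $E_k$, the index $\hat\jmath_k$ and the set $\mathcal A_l$ are determined by the path up to $\gamma_l$. The definition of $\mathcal A_l$ then gives $\Prob(E_k,\ j^\star=\hat\jmath_k\in\mathcal A_l)\le e^{-\beta n_l}$. Thus $\Prob(j^\star\in\mathcal A_k\cap\mathcal A_l)$ is negligible. By Bonferroni's inequality, \eqref{eq:long} and \eqref{eq:active},
\[
\Prob\Big(\bigcup_kE_k\Big)\ge\frac{\beta\gamma_*d}{4M}-K^2\eta\ge c .
\]
Write $\pi_k=\pi_k(Y_{\gamma_k})$, which is the conditional probability of $E_k$ given the past. Then
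\[
\Prob\Big(\bigcup_kE_k\Big)\le\Prob\Big(\sum_k\pi_k>1\Big)+\E\sum_k\pi_k\mathbf 1\Big\{\sum_{i\le k}\pi_i\le1\Big\}\le2\,\E\min\Big\{1,\sum_k\pi_k\Big\}.
\]
Together with \eqref{eq:reverse} and \eqref{eq:local}, this gives $10H^2\ge c\kappa-K\eta$. Since $\kappa\ge c/L$ and $K\le d$, the last term is absorbed for large $d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bridge}}

\begin{proof}
We assume that $4$ divides $d$. Otherwise, append at most three constant coordinates to the data and discard them from the increments in the argument below.

\emph{Step 1: the distribution.} We use a standard expansion property of random regular bipartite graphs \cite[Chapter~8]{richardson}. There is an absolute $\delta\in(0,1)$ such that, for all large $d$ divisible by $4$, there are $3d/4$ four-element subsets of $\{1,\dots,d\}$, called checks, with the following properties. Each coordinate belongs to three checks, and every set $S$ of at most $\delta d$ coordinates meets at least $\frac74|S|$ checks. Counting incidences shows that at least $2\cdot\frac74|S|-3|S|=|S|/2$ checks contain exactly one element of such a set.

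Define
\[
F(x)=\sum_{i=1}^d(x_i^2-1)^2+\sum_{\text{checks }\{i_1<i_2<i_3<i_4\}}(x_{i_1}x_{i_2}-x_{i_3}x_{i_4})^2 .
\]
Let $\mu$ be uniform on $\mathcal C=\{F=0\}$. This is a binary linear code with at least $2^{d/4}$ words. Distinct words differ in more than $\delta d$ coordinates, since otherwise some check would contain exactly one differing coordinate.

Call a state $y$ \emph{typical} if $\|y\|\le\sqrt d/20$. For a typical state and any $x\in\mathcal C$,
\begin{equation}\label{eq:flat}
\Prob(X=x\mid Y_\gamma=y)\le e^{2\sqrt d\|y\|}\,2^{-d/4}\le e^{-d/15}.
\end{equation}
Since $\gamma_*+\sqrt{\gamma_*}<1/20$, Gaussian concentration shows that $Y_{\gamma_k}$ is typical at all long steps with probability at least $1-Ke^{-cd}\ge1/2$.

\emph{Step 2: clusters of approximate zeros.} Let $\varepsilon=\delta^2/1000$ and $\Omega=\{F\le\varepsilon d\}$. For $x\in\Omega$, let $\sigma(x)\in\{-1,1\}^d$ be its sign vector, with the sign of zero taken to be $1$. Then $\|x-\sigma(x)\|^2\le\varepsilon d$.

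At most $2\varepsilon d$ coordinates have $|x_i|<1/2$, and they meet at most $6\varepsilon d$ checks. Every other check violated by $\sigma(x)$ contributes at least $1/4$ to $F(x)$. So $\sigma(x)$ violates at most $10\varepsilon d$ checks.

Suppose that the sign vectors of two points of $\Omega$ differ on a set $S$ with $|S|\le\delta d$. A check containing exactly one element of $S$ is violated by one of them, so $|S|\le40\varepsilon d$. Since $80\varepsilon\le\delta$, differing in at most $40\varepsilon d$ signs is an equivalence relation on $\Omega$. Denote its finitely many classes by $\Omega_j$, and let $\sigma_j$ be the sign vector of a point of $\Omega_j$. For $i\ne j$ and $x\in\Omega_j$,
\begin{align}
\mathrm{dist}(\Omega_i,\Omega_j)&\ge2\sqrt{\delta d}-2\sqrt{\varepsilon d}\ge\sqrt{\delta d},\label{eq:sep}\\
\langle x,\sigma_j\rangle&\ge(1-80\varepsilon-\sqrt\varepsilon)\,d\ge(1-\delta/4)\,d .\label{eq:corr}
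\end{align}

\emph{Step 3: the generator must produce approximate zeros.} Fix a sampler with $\rho=1$, a long step $k$ and a typical state $y$. Let $h=\min\{h_k,\gamma_*\}$, so that $hd=n_k$, and let $\hat X=G_k(y,z_k)/\sqrt{h_k}$. This is an $L/\sqrt h$-Lipschitz function of $z_k$.

Multiply the true and generated increments by $\sqrt{h/h_k}$ and add independent $\N(0,(1-h/h_k)I_d)$ noise. Because $\rho=1$, the resulting laws are
\[
\nu=\Law(\sqrt hX+Z\mid Y_{\gamma_k}=y),\qquad \hat\nu=\Law(\sqrt h\hat X+Z),
\]
where in both cases $Z$ is an independent standard Gaussian. Data processing gives $H^2(\nu,\hat\nu)\le H_k^2(y)$.

Let $f(g)=h^2F(g/\sqrt h)$ and $\tilde f=f-\frac12\Delta f+\frac18\Delta^2f$, where $\Delta$ is the Laplacian. As $f$ has degree four, $\E\tilde f(g+Z)=f(g)$. Each partial derivative of $\tilde f$ is a cubic polynomial with bounded coefficients in at most ten coordinates, and each coordinate occurs in at most ten of them. The Gaussian Poincar\'e inequality yields
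\begin{equation}\label{eq:var}
\mathrm{Var}\,\tilde f(g+Z)\le C\Big(d+\sum_ig_i^6\Big).
\end{equation}
Consider the set $E=\{\tilde f\ge\varepsilon h^2d/2\}$.

If $g=\sqrt hx$ with $x\in\mathcal C$, then $\tilde f(g+Z)$ has mean zero and variance at most $Cd$. By hypercontractivity, a Gaussian polynomial of degree four exceeds $t$ times its $L^2$ norm with probability at most $Ce^{-c\sqrt t}$ \cite[Chapter~6]{janson}. Hence $\nu(E)\le Ce^{-chd^{1/4}}$. This is negligible for small $c_0$, because $hd^{1/4}\ge\gamma_*\log(dL)/(2c_0)$.

If $g=\sqrt hx$ with $x\notin\Omega$, then $f(g)>\varepsilon h^2d$ and $\sum_ig_i^4\le2f(g)+2h^2d\le Cf(g)$. Consequently, $\sum_ig_i^6\le Cf(g)^{3/2}$. By \eqref{eq:var} and Chebyshev's inequality,
\[
\Prob(g+Z\notin E)\le C\Big(\frac d{f(g)^2}+\frac1{\sqrt{f(g)}}\Big)\le\frac12,
\]
since $h^4d$ is large. Thus $\hat\nu(E)\ge\frac12\Prob(\hat X\notin\Omega)$, and \eqref{eq:event} gives
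\begin{equation}\label{eq:outside}
\Prob(\hat X\notin\Omega)\le8H_k^2(y)+\eta .
\end{equation}

\emph{Step 4: the generator must use many clusters.} Let $b=\delta^2n_k/16$. Call $\Omega_j$ \emph{heavy} if $\Prob(\hat X\in\Omega_j)>e^{-b}$, and \emph{light} otherwise. There are at most $e^b$ heavy clusters. Let
\[
E'=\big\{r:\ \langle r,\sigma_j\rangle\ge(1-\delta/2)\sqrt h\,d\ \text{ for some heavy }\Omega_j\big\}.
\]
By \eqref{eq:corr} and the symmetry of $Z$, the mass $\hat\nu(E')$ is at least half the probability that $\hat X$ lies in a heavy cluster.

For each $j$, at most one codeword is within Hamming distance $\delta d/2$ of $\sigma_j$. Every other codeword has inner product less than $(1-\delta)d$ with $\sigma_j$. By \eqref{eq:flat} and a Gaussian tail bound,
\[
\nu(E')\le e^b\big(e^{-d/15}+e^{-2b}\big).
\]
This is negligible, since $b\le\gamma_*d/16$. Therefore
\begin{equation}\label{eq:heavy}
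\Prob(\hat X\text{ lies in a heavy cluster})\le8H_k^2(y)+\eta .
\end{equation}

\emph{Step 5: isoperimetry.} By \eqref{eq:sep}, the open $\sqrt{\delta d}/2$-neighborhoods of the clusters are disjoint, and each meets $\Omega$ only in its own cluster. Applying Lemma~\ref{lem:iso} to the law of $\hat X$ and each light cluster gives
\[
\Prob(\hat X\notin\Omega)\ge\kappa_k\,\Prob(\hat X\text{ lies in a light cluster}),\qquad \kappa_k=c\min\{1,n_k/L\}\le1 .
\]
With \eqref{eq:outside} and \eqref{eq:heavy}, this implies
\[
1\le\big(2+\kappa_k^{-1}\big)\big(8H_k^2(y)+\eta\big).
\]
Since $\kappa_k\ge c/L$, we conclude that $H_k^2(y)\ge c\min\{1,n_k/L\}$ at every long step and every typical state. By \eqref{eq:long}, with probability at least $1/2$,
\[
\sum_kH_k^2(Y_{\gamma_k})\ge c\min\Big\{1,\frac1L\sum_{k\text{ long}}n_k\Big\}\ge c\min\{1,d/L\}.
\]
The theorem follows from \eqref{eq:reverse}.
\end{proof}

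\subsection{Proof of Corollary~\ref{cor:main}}

\begin{proof}
The lower bounds are Theorems~\ref{thm:lower} and~\ref{thm:bridge}. A one-step sampler is admissible for every $K$, so Proposition~\ref{prop:one} gives the upper bound for $\rho=1$. It also gives the upper bound for $\rho<1$ and $K<\Lambda$, since then $d/L\le\Lambda d/(KL)$. Theorem~\ref{thm:upper} covers $\rho<1$ and $K\ge\Lambda$.
\end{proof}

\section{Additional Technical Results}\label{app:aux}

The first lemma compares the error of a chain with the errors of its transitions.

\begin{lemma}\label{lem:chain}
Let $P,Q$ be the laws of two finite sequences. Let $H_k^2$ be the squared Hellinger distance between their conditional laws for the $k$th term, viewed as a function of the preceding terms. Then
\[
\frac1{10}\,\E_P\min\Big\{1,\sum_kH_k^2\Big\}\le H^2(P,Q)\le7\,\E_P\sum_kH_k^2 .
\]
\end{lemma}

\begin{proof}
The upper bound is the subadditivity lemma of \cite{foster}, which builds on \cite{jayram}. For the lower bound, let $D^2$ be the density of the absolutely continuous part of $Q$ with respect to $P$, with $D\ge0$. The variable $D$ is a product with one factor per term, and the $k$th factor has conditional mean $1-H_k^2\le e^{-H_k^2}$ under $P$. Thus $\E_P[D\exp(\sum_kH_k^2)]\le1$.

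Put $\Sigma=\min\{1,\sum_kH_k^2\}$ and $H=H(P,Q)$. Since $\E_PD=1-H^2$, we obtain $\E_P[D\Sigma]\le H^2$. Also, $P(D<1/2)\le4\E_P(1-D)^2\le8H^2$. Hence $\E_P\Sigma\le2\E_P[D\Sigma]+P(D<1/2)\le10H^2$.
\end{proof}

The next two lemmas control the interpolation in \eqref{eq:G}.

\begin{lemma}\label{lem:interp}
Let $S:\R^d\to\R^d$ be smooth with symmetric positive definite Jacobian, and put $q=\varphi(S)\det\nabla S$. For $s\in(0,1]$ and $v\in\R^d$, the map $\hat S(r)=(1-s)S(r)+s(r-v)$ is a diffeomorphism of $\R^d$ with $1/s$-Lipschitz inverse. If $z\sim\varphi$, the density of $\hat S^{-1}(z)$ at $r$ is at least $q(r)^{1-s}\varphi(r-v)^s$.
\end{lemma}

\begin{proof}
The map $\hat S$ is the gradient of an $s$-strongly convex function, which gives the first assertion. The density is $\varphi(\hat S)\det((1-s)\nabla S+sI_d)$. The lower bound follows from the concavity of $\log\varphi$ and of $\log\det$.
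\end{proof}

\begin{lemma}\label{lem:geom}
Let $\Pi,\hat\Pi,Q,Q_0$ be positive probability densities, and suppose that $\hat\Pi\ge Q^{1-s}Q_0^s$ for some $s\in(0,1]$. Then
\[
H^2(\Pi,\hat\Pi)\le4H^2(\Pi,Q)+s\,\KL(\Pi\|Q_0).
\]
\end{lemma}

\begin{proof}
All expectations are under $\Pi$. Let $\alpha=(Q/\Pi)^{(1-s)/2}$ and $\beta=(Q_0/\Pi)^{s/2}$. Jensen's inequality gives $\E\alpha^2\le1$, so $\E(1-\alpha)^2\le2\E(1-\alpha)$. The same holds for $\beta$. Since
\[
1-\alpha\beta\le(1-\alpha)+(1-\beta)+\tfrac12(1-\alpha)^2+\tfrac12(1-\beta)^2,
\]
we obtain $H^2(\Pi,\hat\Pi)\le\E(1-\alpha\beta)\le2\E(1-\alpha)+2\E(1-\beta)$.

We have $\E(1-\beta)\le-\E\log\beta=\frac s2\KL(\Pi\|Q_0)$. The function $f(u)=1-\E(Q/\Pi)^{u/2}$ is concave on $[0,2]$ and vanishes at $2$. Hence $\E(1-\alpha)=f(1-s)\le(1+s)f(1)\le2H^2(\Pi,Q)$.
\end{proof}

The following lemma supplies the approximate denoiser used in Theorem~\ref{thm:upper}.

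\begin{lemma}\label{lem:denoiser}
There is an absolute constant $C_0$ such that, for all $\gamma>0$ and $\lambda\ge d$, there is a map $\hat m:\R^d\to\R^d$ with
\[
\mathrm{Lip}(\hat m)\le\frac{C_0\lambda}{1+\gamma},\qquad \E\|m_\gamma(Y_\gamma)-\hat m(Y_\gamma)\|^2\le\frac{C_0}{\lambda(1+\gamma)}.
\]
\end{lemma}

\begin{proof}
For $\gamma\le1$, take $\hat m=m_\gamma$. Its Jacobian is a posterior covariance, which has norm at most $d$.

Let $\gamma>1$. Write $u=Y_\gamma/\sqrt\gamma=\sqrt\gamma X+Z'$ and $g(u)=\E[Z'\mid u]$, so that $\nabla g(u)=I_d-\Cov(\sqrt\gamma X\mid u)$. Define
\[
\Omega=\big\{u:\ \E[e^{\|Z'\|^2/4}\mid u]\le e^\lambda\big\}.
\]
Markov's inequality gives $\Prob(u\notin\Omega)\le2^{d/2}e^{-\lambda}\le e^{-\lambda/2}$. For $u\in\Omega$, Jensen's inequality gives $\|g(u)\|\le2\sqrt\lambda$ and $\E[e^{\|Z'\|^2/(4\lambda)}\mid u]\le e$.

Let $u\in\Omega$ and $\|v\|\le\lambda^{-1/2}$. The posterior of $X$ at $u+v$ is the posterior at $u$ reweighted by $e^{-\langle v,Z'\rangle}$. The normalizing constant is at least $e^{-\langle v,g(u)\rangle}\ge e^{-2}$. Using $t^2e^t\le Ce^{t^2/4}$ for $t\ge0$, we get
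\[
\|\nabla g(u+v)\|_{\mathrm{op}}\le1+e^2\,\E\big[\|Z'\|^2e^{\|Z'\|/\sqrt\lambda}\mid u\big]\le C\lambda .
\]
If $u,u'\in\Omega$ are farther apart than $\lambda^{-1/2}$, then $\|g(u)-g(u')\|\le4\sqrt\lambda\le4\lambda\|u-u'\|$. Thus $g$ is $C\lambda$-Lipschitz on $\Omega$.

Extend $g|_\Omega$ to $\R^d$ by Kirszbraun's theorem and project onto the ball of radius $2\sqrt\lambda$. The resulting map $\hat g$ is $C\lambda$-Lipschitz and equals $g$ on $\Omega$. Moreover,
\[
\E\|g(u)-\hat g(u)\|^2\le\E\big[(2\|Z'\|^2+8\lambda)\mathbf 1\{u\notin\Omega\}\big]\le C\lambda e^{-\lambda/4}\le C/\lambda .
\]
Since $m_\gamma(y)=y/\gamma-g(y/\sqrt\gamma)/\sqrt\gamma$, replacing $g$ by $\hat g$ in this formula gives the required map.
\end{proof}

The last lemma is the consequence of Gaussian isoperimetry used in both lower bounds.

\begin{lemma}\label{lem:iso}
Let $\hat\nu$ be the image of a standard Gaussian of any finite dimension under an $\ell$-Lipschitz map. Let $D$ be a Borel set with $\hat\nu(D)\le e^{-b}$, where $b\ge4$, and let $D^+$ be its open $t$-neighborhood. Then
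\[
\hat\nu(D^+\setminus D)\ge\min\Big\{1,\frac{t\sqrt{b/2}}\ell\Big\}\,\hat\nu(D).
\]
\end{lemma}

\begin{proof}
We may assume $\hat\nu(D)>0$. Write $\hat\nu(D)=\Phi(-u)$, where $\Phi$ is the standard normal distribution function and $u>0$. The bound $\Phi(-u)\ge e^{-u^2}/4$ gives $u^2\ge b/2\ge1$. The preimage of $D^+$ contains the open $t/\ell$-neighborhood of the preimage of $D$. The Gaussian isoperimetric inequality \cite{borell} therefore gives $\hat\nu(D^+)\ge\Phi(-u+t/\ell)$. Finally, since $\Phi'(u)\ge u\,\Phi(-u)$,
\[
\Phi(-u+t/\ell)-\Phi(-u)\ge\min\{t/\ell,u\}\,\Phi'(u)\ge\min\{tu/\ell,1\}\,\Phi(-u).\qedhere
\]
\end{proof}

\end{document}
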